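# The Optimal Error Bound Exponent for Quadratic Complementary Eigenvalues over a Single Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a small residual locates an eigenvalue of the Second-Order Cone Quadratic Eigenvalue Complementarity Problem (SOCQEiCP). For a single cone of dimension $n\ge 2$, a positive definite leading matrix and a nonempty spectrum, we prove that, on bounded intervals, the distance to the spectrum is at most a data-dependent constant times the backward error raised to the power $1/(2n(n-1))$. No nondegeneracy is assumed. For every $n\ge3$ we construct an instance, satisfying the assumptions of Iusem, Júdice, Sessa and Sherali, for which no larger exponent is valid. We deduce the optimal single-cone exponents for their objective function and for the stopping tests of their enumerative and semi-smooth Newton methods. For products of cones of dimension at least three, the worst-case exponent decreases at least exponentially with the number of cones.

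**Key words:** *eigenvalue problems, complementarity problems, second-order cone, Hölder error bounds, stopping criteria*

**Mathematics Subject Classification:** *90C33, 90C31, 15A18, 65F15*

## 1 Introduction

Let $K=K_1\times\dots\times K_r\subset\mathbb R^n$ be a product of second-order cones
$$K_i=\{(x_0^i,\bar x^i)\in\mathbb R\times\mathbb R^{n_i-1}:\|\bar x^i\|\le x_0^i\}.$$
For $A,B,C\in\mathbb R^{n\times n}$, put $M(\lambda)=\lambda^2A+\lambda B+C$. The *Second-Order Cone Quadratic Eigenvalue Complementarity Problem* (SOCQEiCP) asks for $\lambda\in\mathbb R$ and $x\ne0$ with
$$w=M(\lambda)x,\qquad x\in K,\quad w\in K,\qquad x^\top w=0. \tag{1.1}$$
The set of such $\lambda$ is the *spectrum*, denoted by $\Sigma$.

Conic quadratic eigenvalue problems go back to Seeger [11], and the linear second-order cone problem is treated in [1, 5, 12]. By [2], problem (1.1) has a positive eigenvalue under the following assumptions.

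**(A1)** $A$ is positive definite (PD), that is, $x^\top Ax>0$ for $x\neq0$. Symmetry is not required.

**(A2)** No nonzero $x\in K$ satisfies $Cx\in K$.

Under (A1) and (A2), Iusem, Júdice, Sessa and Sherali [7] reformulate (1.1) as a nonlinear program and solve it by an enumerative method, a semi-smooth Newton method and a hybrid of the two. Each method accepts the current $\lambda$ once a residual falls below a tolerance. Their convergence theorem [7, Theorem 5.1] passes to the limit in these residuals and gives no estimate of the error in $\lambda$. We ask what the best such estimate is.

Let $\eta(\lambda)$ be the smallest norm of a perturbation of $C$ that makes $\lambda$ an eigenvalue. We seek the largest $\alpha$ for which
$$\operatorname{dist}(\lambda,\Sigma)\le c\,\eta(\lambda)^{\alpha} \tag{1.2}$$
holds on bounded intervals, with $c$ depending on the data and the interval.

For ordinary eigenvalues of a matrix, the classical exponent is $1/n$ (see [4]). For a quadratic pencil over the nonnegative orthant, (A1) gives $1/(2n)$, because each principal minor of $M(\lambda)$ is a nonzero polynomial of degree at most $2n$. This argument is unavailable for a second-order cone, whose spectra need not even be finite [12].

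General error bounds for polynomial systems [8] apply, but their exponents are exponentially small in $n$. The Lipschitz error bounds of Ye and Zhou [15] for second-order cone complementarity systems require constraint qualifications. The Hölder bounds of Sturm [13] and Lourenço [9] concern convex feasibility problems. The recent enclosures in [10] are a priori bounds for the orthant. We know of no earlier determination of the exponent in (1.2), or of its order of growth.

We prove that, for $r=1$ and $n\ge3$, the optimal exponent under (A1) and (A2) is
$$\alpha=\frac1\kappa,\qquad \kappa=2n(n-1).$$
The bound needs only (A1) and $\Sigma\ne\emptyset$. It covers infinite spectra and solutions without strict complementarity. For the same class of instances, the optimal exponents for the Newton residual, the enumerative stopping test and the objective function of [7] are $1/\kappa$, $1/(2\kappa)$ and $1/(4\kappa)$, respectively.

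Section 2 collects basic facts on the backward error. The error bound is proved in Section 3, and the extremal instances are constructed in Section 4. Section 5 treats the stopping tests, Section 6 extends the construction to several cones, and Section 7 states conclusions.

## 2 The Backward Error of an Eigenvalue

A pair $(x,w)$ is *complementary* if $x,w\in K$ and $x^\top w=0$. In analogy with the unconstrained case [14], define
$$\eta(\lambda)=\min\{\|M(\lambda)x-w\|:(x,w)\text{ complementary},\ \|x\|=1\}. \tag{2.1}$$
This is the least spectral norm of a matrix $E$ for which $\lambda$ is an eigenvalue of the instance $(A,B,C+E)$; an optimal choice is $E=(w-M(\lambda)x)x^\top$. The function $\eta$ is continuous and vanishes exactly on $\Sigma$. By the Tarski–Seidenberg theorem, $\Sigma$ is a finite union of points and intervals.

From now until the end of Section 5, we assume $r=1$ and $n\ge2$. Let $e=(1,0,\dots,0)^\top$ and
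$$J=\operatorname{diag}(1,-1,\dots,-1),\qquad Q(x)=x^\top Jx .$$
We use the same formula for $Q$, without conjugation, when $x$ is complex. Note that $JK=K$. By the equality case of the Cauchy–Schwarz inequality, a pair $(x,w)$ with $0\ne x\in K$ is complementary if and only if
$$w=\mu Jx\quad\text{for some }\mu\ge0\text{ with }\mu Q(x)=0. \tag{2.2}$$
Thus the vectors $x$ solving (1.1) are ordinary eigenvectors of $JM(\lambda)$.

We also need a standard property of the natural residual $\varphi(x,w)=x-P_K(x-w)$, where $P_K$ is the projection onto $K$.

**Lemma 2.1.** *Let $x,w\in\mathbb R^n$ and $\varphi=\varphi(x,w)$. Then $(x-\varphi,w-\varphi)$ is complementary. If $x,w\in K$, then $\|\varphi\|^2\le x^\top w$.*

*Proof.* Put $x'=x-\varphi$ and $w'=w-\varphi$. Then $x-w=x'-w'$ is the Moreau decomposition, which gives the first claim. The second follows from $x^\top w=w^\top x'+x^\top w'+\|\varphi\|^2$. □

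## 3 An Error Bound for SOCQEiCP

Let $N(t)=N_0+tN_1+t^2N_2$ be a real $n\times n$ matrix polynomial with the following properties.

**(H1)** $JN_2$ or $-JN_2$ is PD.

**(H2)** For all small $t>0$, no real eigenvector $x$ of $N(t)$ with a nonnegative eigenvalue satisfies $Q(x)=0$.

We make (H2) quantitative by induction over invariant subspaces. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants independent of $t$ and refer to small $t>0$, unless stated otherwise. We repeatedly use that a nonzero polynomial $\pi$ of degree at most $j$ satisfies $|\pi(t)|\gtrsim t^j$.

### 3.1 Rational subspaces

Let $V$ be a subspace of $\mathbb R(t)^n$ of dimension $k\ge1$. The module $V\cap\mathbb R[t]^n$ is a direct summand of $\mathbb R[t]^n$. It therefore has a basis matrix $Z_V(t)$ of rank $k$ at every $t\in\mathbb C$. Let $V(t)$ be the column space of $Z_V(t)$.

Let $h(V)$ be the largest degree of a $k\times k$ minor of $Z_V$. This is the order of $V$ in the sense of Forney [6], and it is zero for the whole space. Write $\operatorname{vol}Z$ for the Euclidean norm of the vector of maximal minors of $Z$. Then $\operatorname{vol}Z_V(t)$ lies between two positive multiples of $(1+|t|)^{h(V)}$ on $\mathbb C$.

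**Lemma 3.1.** *Let $F(t)$ be an $n\times n$ matrix polynomial of degree at most $j$. Suppose that $U=V\cap\ker F$ and $W=FV$ are nonzero. Then there is a nonzero polynomial $\pi$ such that*
$$\deg\pi+h(U)+h(W)\le h(V)+j\dim W, \tag{3.1}$$
$$\|F(t)x\|\gtrsim|\pi(t)|\operatorname{dist}(x,U(t))\qquad\text{for }x\in V(t). \tag{3.2}$$

*Proof.* We may choose $Z_V=[Z_U\ \ Y]$. Then $FY=Z_W\Pi$ for a square polynomial matrix $\Pi$ with $\pi=\det\Pi\not\equiv0$. Restrict $F(t)$ to the orthogonal complement of $U(t)$ in $V(t)$. The product of the $\dim W$ singular values of this restriction equals
$$|\pi(t)|\,\frac{\operatorname{vol}Z_W(t)\,\operatorname{vol}Z_U(t)}{\operatorname{vol}Z_V(t)}.$$
As $t\to\infty$, each singular value is $O(t^j)$, which gives (3.1). As $t\to0$, all of them are bounded, so the smallest is $\gtrsim|\pi(t)|$. This gives (3.2). □

Now let $V$ be invariant under $N$, and define
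$$\varepsilon_V(t)=\min\{\|(N(t)-\mu I)x\|+|Q(x)|:\ x\in V(t),\ \|x\|=1,\ \mu\ge0\}.$$
Our goal is the estimate
$$\varepsilon_V(t)\gtrsim t^{\,2k(k-1)+2h(V)}. \tag{3.3}$$

In the next two proofs, $(x,\mu)$ is a minimizer at the current $t$, and $\varepsilon=\varepsilon_V(t)$. Both $\mu$ and $\varepsilon$ are bounded. Hence, for every polynomial $P$ of degree at most $n$ with bounded coefficients,
$$P(N(t))x=P(\mu)x+O(\varepsilon). \tag{3.4}$$

The characteristic polynomial of $N$ on $V$ is monic and belongs to $\mathbb R[t][z]$. Let $\chi(t,z)$ be a monic irreducible factor of it, of degree $m$ in $z$. By Gauss's lemma, $\chi$ is irreducible over $\mathbb R(t)$. Its roots $\mu_1,\dots,\mu_m$ are eigenvalues of $N(t)$, so they are $O(1+|t|^2)$ on $\mathbb C$. Consequently,
$$F(t)=\chi(t,N(t)),\qquad \chi(t,0),\qquad \Delta(t)=\prod_{i\ne j}(\mu_i-\mu_j)$$
are polynomials in $t$ of degrees at most $2m$, $2m$ and $2m(m-1)$. The last product is over ordered pairs, and $\Delta\not\equiv0$.

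### 3.2 The case of an irreducible minimal polynomial

The next proof uses an observability determinant as a Chow form of the eigenspaces. Estimating distances through Chow forms is a familiar idea from effective Nullstellensatz inequalities; see [3].

**Lemma 3.2.** *If $FV=0$, then (3.3) holds.*

*Proof.* Suppose first that $k=1$ and $h(V)=0$. Then $V$ is spanned by a constant unit vector $x$, and $N_2x=cx$ for some real $c$. By (H1), $cQ(x)=x^\top JN_2x\ne0$. Thus $\varepsilon\ge|Q(x)|>0$, as required. In all remaining cases,
$$m\le k(k-1)+h(V). \tag{3.5}$$

The characteristic polynomial of $N$ on $V$ is $\chi^g$, where $k=mg$. Outside a finite set of values of $t$, the roots $\mu_i$ are distinct. The complexification of $V(t)$ is then the direct sum of the corresponding eigenspaces $E_1,\dots,E_m$, each of dimension $g$.

By (3.4), $|\chi(t,\mu)|\lesssim\varepsilon$. Number the roots so that $\mu_1$ is nearest to $\mu$. Then
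$$|\mu-\mu_j|\ge\tfrac12|\mu_1-\mu_j|\qquad\text{for all }j. \tag{3.6}$$
At each small $t>0$, one of three cases occurs.

*Case 1: $\mu_1$ is not real.* Here $|\mu-\mu_1|\ge\frac12|\bar\mu_1-\mu_1|$. Since the roots are bounded, (3.6) gives
$$\varepsilon\gtrsim|\bar\mu_1-\mu_1|\prod_{j\ge2}|\mu_1-\mu_j|\gtrsim|\Delta(t)|\gtrsim t^{2m(m-1)}.$$

*Case 2: $\mu_1<0$.* Here $|\mu-\mu_j|\ge|\mu-\mu_1|\ge\mu$, so $|\mu_j|\le2|\mu-\mu_j|$ for all $j$. Also $\chi(t,0)\not\equiv0$, because $\chi$ is irreducible and differs from $z$. Hence $\varepsilon\gtrsim|\chi(t,0)|\gtrsim t^{2m}$, which suffices by (3.5).

*Case 3: $\mu_1\ge0$.* Now $E_1$ has a real basis, and (H2) implies that $Q$ is definite on its real vectors. We construct a polynomial that measures this definiteness.

For $L\in\mathbb C^{g\times n}$, let $\mathcal O_L(t)$ be the $k\times n$ matrix with block rows $L,LN(t),\dots,LN(t)^{m-1}$. Put
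$$\Phi(t,L)=\det\big(\mathcal O_L(t)Z_V(t)\big).$$
By the Cauchy–Binet formula, $\Phi$ has degree at most $H=h(V)+gm(m-1)$ in $t$.

Let $t\in\mathbb C$ be nonexceptional, and let $X_i$ be a basis matrix of $E_i$. Then $\mathcal O_L[X_1\ \cdots\ X_m]$ is a block Vandermonde matrix times $\operatorname{diag}(LX_1,\dots,LX_m)$. Therefore
$$\Phi(t,L)=\gamma\prod_{i=1}^m\det(LX_i), \tag{3.7}$$
where $\gamma\ne0$ does not depend on $L$. Define
$$D(t)=\gamma^2\prod_{i=1}^m\det(X_i^\top JX_i). \tag{3.8}$$
This number depends neither on the bases nor on the ordering of the roots. We claim that $D$ is a nonzero polynomial of degree at most $2H$.

Choose a polynomial matrix $X(t,z)$ representing a basis of the $z$-eigenspace of $N|_V$ over the field $\mathbb R(t)[z]/(\chi)$. Choose a constant real $L$ such that $\chi$ does not divide $\det(LX)$. After enlarging the finite exceptional set, we may take $X_i=X(t,\mu_i)$. Then
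$$D(t)=\left(\frac{\Phi(t,L)}{\operatorname{Res}_z(\chi,\det(LX))}\right)^{2}\operatorname{Res}_z\big(\chi,\det(X^\top JX)\big),$$
so $D$ is rational. If Case 3 occurs at any nonexceptional $t$, then $\det(X^\top JX)$ is nonzero at $(t,\mu_1)$. It is thus not divisible by the irreducible polynomial $\chi$, and $D\not\equiv0$.

From now on, take each $X_i$ with orthonormal columns for the Hermitian inner product. For any such matrices, $\prod_i\det(LX_i)$ is a nonzero polynomial in $L$. Compactness gives a constant $c_0>0$, depending only on the dimensions, with
$$\max_{\|L\|\le1}\prod_{i=1}^m|\det(LX_i)|\ge c_0. \tag{3.9}$$
By (3.7), $|\gamma|\lesssim(1+|t|)^H$ for all nonexceptional $t\in\mathbb C$. Since $|D|\le|\gamma|^2$, the claim follows. In particular, for small $t>0$,
$$|\gamma|\lesssim1,\qquad |D(t)|\gtrsim t^{\,2h(V)+2gm(m-1)}. \tag{3.10}$$

Suppose that $g=1$, so that the $X_i$ are unit vectors. Put $\delta_i=\|(I-xx^\top)X_i\|$. If $L$ is a row vector with $\|L\|\le1$ and $Lx=0$, then $\mathcal O_Lx=O(\varepsilon)$ by (3.4). As $x$ is a unit vector of $V(t)$, we obtain $\Phi(t,L)=O(\varepsilon)$.

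Applying (3.9) to the normalized projections of the $X_i$, we can choose such an $L$ with $\prod_i|LX_i|\ge c_0\prod_i\delta_i$. (This is trivial if some $\delta_i$ is zero.) Thus $|\gamma|\prod_i\delta_i\lesssim\varepsilon$. Moreover,
$$|Q(X_i)|\le|Q(x)|+3\delta_i\le\varepsilon+3\delta_i.$$
It follows that
$$|D(t)|\le|\gamma|^2\prod_{i=1}^m(\varepsilon+3\delta_i)\lesssim\varepsilon .$$
Since $k=m$, (3.10) gives (3.3).

Suppose that $g\ge2$, and put $P(z)=\prod_{j\ge2}(z-\mu_j)$. The real vector $P(N(t))x$ belongs to $E_1$, and $|P(\mu)|\gtrsim|\Delta(t)|$ by (3.6). By (3.4), $\operatorname{dist}(x,E_1)\lesssim\varepsilon/|\Delta(t)|$. Hence some real unit vector $x'\in E_1$ satisfies $|Q(x')|\lesssim\varepsilon/|\Delta(t)|$.

Take $X_1$ real. The matrix $X_1^\top JX_1$ is definite and has norm at most one, so
$$|D(t)|\lesssim|\det(X_1^\top JX_1)|\le|Q(x')|\lesssim\varepsilon/|\Delta(t)|.$$
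Therefore $\varepsilon\gtrsim t^{2h(V)+2(g+1)m(m-1)}$. This proves (3.3), because $(g+1)m(m-1)\le gm(gm-1)$ when $g\ge2$. □

### 3.3 The general case

**Proposition 3.3.** *Under (H1) and (H2), estimate (3.3) holds for every nonzero invariant subspace $V$ of $\mathbb R(t)^n$.*

*Proof.* We use induction on $k$. By Lemma 3.2, which includes the case $k=1$, we may suppose that $W=FV\ne0$. The subspaces $U=V\cap\ker F$ and $W$ are invariant, and their dimensions satisfy $k_U+k_W=k$. Also $k_U\ge m$, since $U$ is nonzero and the minimal polynomial of $N$ on $U$ is $\chi$.

Replacing $x$ by a nearest unit vector of $U(t)$ or $W(t)$ shows that
$$\varepsilon_U\lesssim\varepsilon+\operatorname{dist}(x,U(t)),\qquad \varepsilon_W\lesssim\varepsilon+\operatorname{dist}(x,W(t)).$$
Put $\phi=\chi(t,\mu)$. By (3.4), $F(t)x=\phi x+O(\varepsilon)$. Inequality (3.2) and the inclusion $F(t)x\in W(t)$ give, respectively,
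$$|\pi|\,\varepsilon_U\lesssim|\phi|+\varepsilon,\qquad |\phi|\,\varepsilon_W\lesssim\varepsilon .$$
Multiplying the first inequality by the bounded quantity $\varepsilon_W$ and using the second, we get
$$\varepsilon_V\gtrsim|\pi|\,\varepsilon_U\,\varepsilon_W .$$
By induction and by (3.1) with $j=2m$, the right-hand side is $\gtrsim t^{\,d}$, where
$$\begin{aligned}
d&=\deg\pi+2h(U)+2h(W)+2k_U(k_U-1)+2k_W(k_W-1)\\
&\le2h(V)+4mk_W+2k_U(k_U-1)+2k_W(k_W-1)\\
&\le 2h(V)+2k(k-1).
\end{aligned}$$
The last step uses $m\le k_U$. □

**Theorem 3.4.** *Let $K$ be a single second-order cone of dimension $n\ge2$. Assume (A1) and $\Sigma\ne\emptyset$. For every bounded interval there is $c>0$ such that, for all $\lambda$ in that interval,*
$$\operatorname{dist}(\lambda,\Sigma)\le c\,\eta(\lambda)^{1/\kappa},\qquad \kappa=2n(n-1).$$

*Proof.* Otherwise there is a bounded sequence $\lambda_j\notin\Sigma$ with
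$$\eta(\lambda_j)/\operatorname{dist}(\lambda_j,\Sigma)^\kappa\to0.$$
Passing to a subsequence, we have $\lambda_j=\lambda^*+\sigma t_j$, where $\lambda^*\in\Sigma$, $\sigma\in\{-1,1\}$ and $t_j\downarrow0$. Since $\Sigma$ is a finite union of points and intervals, $\lambda^*+\sigma t\notin\Sigma$ for all small $t>0$.

By (A1) and (2.2), $N(t)=JM(\lambda^*+\sigma t)$ satisfies (H1) and (H2). Again by (2.2),
$$\eta(\lambda^*+\sigma t)\ge\min\{\sigma_{\min}(N(t)),\ \varepsilon_{\mathbb R(t)^n}(t)\},$$
where $\sigma_{\min}$ is the smallest singular value. The first term is $\gtrsim|\det N(t)|\gtrsim t^{2n}\ge t^\kappa$, because $A$ is nonsingular. The second is $\gtrsim t^\kappa$ by Proposition 3.3. As $\operatorname{dist}(\lambda_j,\Sigma)\le t_j$, we have a contradiction. □

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, perturb $A$, $B$ and $C$ by matrices of norm at most $\epsilon$. For small $\epsilon$, every eigenvalue of the perturbed SOCQEiCP lies within $O(\epsilon^{1/\kappa})$ of $\Sigma$.*

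*Proof.* By (A1) and the equation $x^\top w=0$, the perturbed eigenvalues are uniformly bounded. Each of them therefore satisfies $\eta(\lambda)=O(\epsilon)$. □

**Remark 3.6.** For the linear problem $w=\lambda Bx-Cx$ of [1, 5], with one cone and $B$ PD, apply the same proof to $N(t)=J(\lambda^*B-C\pm t^2B)$. This gives the exponent $1/(n(n-1))$. We do not claim that it is optimal for the linear problem.

## 4 An Instance Attaining the Bound

The construction combines two effects. An eigenvector of $JM(1+t)$ touches the cone from outside to order $2n$. This eigenvector also belongs, for every $t$, to a Jordan block of size $n-1$. The two orders multiply.

Let $n\ge3$, $\nu=n-2$ and $a(t)=1+t^2$.

**Lemma 4.1.** *There are a real polynomial $p$ with $p(0)>0$ and polynomial vectors $q(t),b(t)\in\mathbb R^{n-1}$ such that:*

*(i) the coordinates of $q$ form a basis of the polynomials of degree at most $\nu$;*

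*(ii) $a^2\|q\|^2=p^2+4t^{2n}$;*

*(iii) $b^\top q=p$, where $b=b_0+tb_1+t^2b_2$ and $\|b_2\|<1$.*

*Proof.* For odd $j\ge3$, let $p_j(t)=j-2+jt^2$. The polynomial $(j-2+j\sigma)^2+4\sigma^j$ has a double root at $\sigma=-1$. Thus $a^2$ divides $p_j^2+4t^{2j}$.

Take $p=p_n$ for odd $n$, and $p=a^2+tp_{n-1}$ for even $n$. In both cases $p(0)>0$, $\deg p\le n$, and
$$R=(p^2+4t^{2n})/a^2$$
is a polynomial of degree $2\nu$ that is positive on $\mathbb R$.

Let $y(t)=(1,t,\dots,t^\nu)^\top$. For small $\delta>0$, the polynomial $R-\delta\|y\|^2$ is nonnegative, and hence a sum of squares of polynomials of degree at most $\nu$. So $R=\|Sy\|^2$ for a nonsingular matrix $S$, and $q=Sy$ satisfies (i) and (ii).

Let $\hat p$ be the coefficient of $t^n$ in $p$, and $\hat q$ the coefficient of $t^\nu$ in $q$. By (ii), $\|\hat q\|^2=\hat p^2+4$. Hence $b_2=\hat p\,\hat q/\|\hat q\|^2$ has norm less than one. The polynomial $p-t^2b_2^\top q$ has degree at most $\nu+1$. By (i), it can be written as $(b_0+tb_1)^\top q$. □

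Define a matrix $T(t)$ of order $n-1$ by the following identity in $s$:
$$T(t)q(s)=\nu(s-t)q(s)-(s-t)^2q'(s). \tag{4.1}$$
The right-hand side has degree at most $\nu$ in $s$. Thus $T(t)=T_0+tT_1+t^2T_2$ is well defined. This is the classical family of nilpotent operators in the irreducible representation of $\mathfrak{sl}_2$ of dimension $n-1$.

For every $t$, the vectors
$$\xi_j(t)=\frac{(\nu-j)!}{\nu!\,j!}\,q^{(j)}(t),\qquad j=0,\dots,\nu,$$
form a basis of $\mathbb R^{n-1}$. Here $\xi_0=q$, and $\xi_\nu$ is constant. Expanding (4.1) in powers of $s-t$ gives
$$T\xi_0=0,\qquad T\xi_{j+1}=\xi_j\quad(0\le j<\nu). \tag{4.2}$$

For parameters $\tau,\beta>0$, put $\omega(t)=\beta(1+2t)-t^2/2$ and
$$N(t)=\omega(t)I+\begin{bmatrix}a(t)&-b(t)^\top\\0&\tau T(t)\end{bmatrix},\qquad M(\lambda)=JN(\lambda-1). \tag{4.3}$$

**Theorem 4.2.** *Let $n\ge3$. For sufficiently small $\tau>0$ and sufficiently large $\beta$, the instance (4.3) satisfies (A1) and (A2), and for small $|t|$,*
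$$\operatorname{dist}(1+t,\Sigma)=|t|,\qquad \eta(1+t)=O(|t|^{\kappa}).$$
*Hence the exponent $1/\kappa$ cannot be increased in Theorem 3.4 or in Corollary 3.5.*

*Proof.* The leading coefficient of $M$ is
$$A=\begin{bmatrix}\frac12&-b_2^\top\\0&\frac12I-\tau T_2\end{bmatrix}.$$
It is PD for small $\tau$, because $\|b_2\|<1$. Next, $C=JN(-1)=-\beta J+C_0$, with $C_0$ independent of $\beta$. For large $\beta$, we have $e^\top Cx<0$ on $K\setminus\{0\}$, which gives (A2).

By (4.2), $N(t)$ has exactly two eigenvectors up to scaling. One is $e$, with eigenvalue $\omega+a$. The other is $(p/a,q)$, with eigenvalue $\omega$, and
$$Q(p/a,q)=-4t^{2n}/a^2. \tag{4.4}$$
By (2.2), $1+t\in\Sigma$ if and only if $t=0$ or $\omega(t)+a(t)=0$. Since $\omega+a>0$ for $t\ge-1/2$, we have $\operatorname{dist}(1+t,\Sigma)=|t|$ for $|t|\le1/4$.

For small $(t,s,\rho)$, define $x=(x_0,\bar x)$ and $\mu$ by
$$\bar x=\sum_{j=0}^\nu s^j\xi_j(t),\qquad x_0=\frac{b(t)^\top\bar x+\rho}{a(t)-\tau s},\qquad \mu=\omega(t)+\tau s. \tag{4.5}$$
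Then $x_0>0$ and $\mu>0$, and (4.2) yields
$$(N(t)-\mu I)x=(\rho,\,-\tau s^{n-1}\xi_\nu). \tag{4.6}$$

Let $G(t,s,\rho)=Q(x)$. At the origin, $\partial G/\partial s$ equals $2\tau p(0)^2$ plus a number independent of $\tau$ and $\beta$. It is therefore nonzero for all sufficiently small $\tau>0$.

Set $\rho=0$. By (4.4) and the implicit function theorem, $G(t,s,0)=0$ has a solution $s=O(t^{2n})$. The corresponding pair $(x,\mu Jx)$ is complementary, and $\|x\|$ is bounded away from zero. By (4.6),
$$\eta(1+t)\lesssim|s|^{n-1}=O(|t|^{2n(n-1)}).$$
Finally, a perturbation of $C$ of norm $\eta(1+t)$ makes $1+t$ an eigenvalue, which proves the assertion on Corollary 3.5. □

**Example 4.3.** For $n=3$, take $q=(1,2t)$, $b=(1,3t/2)$, $\tau=1/4$ and $\beta=4$. Multiplying $M$ by $8$ gives
$$A=\begin{bmatrix}4&0&0\\0&4&0\\0&4&4\end{bmatrix},\quad
B=\begin{bmatrix}56&0&-12\\0&-70&0\\0&-8&-74\end{bmatrix},\quad
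C=\begin{bmatrix}-20&-8&12\\0&34&-1\\0&4&38\end{bmatrix}.$$
Both assumptions hold, and $\Sigma=\{1,\,-7\pm3\sqrt6\}$.

Replace the entry $4$ of $C$ by $4-\epsilon$, and put $\delta=\sqrt\epsilon$. For small $t$ and $\delta$, the perturbed matrix $JM(1+t)$ has a positive eigenvalue with eigenvector
$$x=\Big(\frac{8+24t^2+12t\delta}{8+8t^2-\delta},\ 1,\ 2t+\delta\Big).$$
Here $Q(x)=-4t^6/a^2+\delta\big(\tfrac14+O(|t|+\delta)\big)$. The perturbed SOCQEiCP thus has eigenvalues
$$1\pm(\epsilon/256)^{1/12}(1+o(1))\qquad\text{as }\epsilon\downarrow0.$$
For $\epsilon=10^{-16}$, the quantity $(\epsilon/256)^{1/12}$ is about $0.03$.

## 5 Accuracy of the Stopping Tests

For one cone, the program $\mathbf{NLP}_1$ of [7] minimizes
$$f=\|y-\lambda x\|^2+\|v-\lambda y\|^2+(x^\top w)^2+(y^\top w)^2+(v^\top w)^2$$
subject to
$$w=Av+By+Cx,\qquad x,y,v,w\in K,\qquad x_0+y_0=1,\qquad y_0+v_0=\lambda. \tag{5.1}$$

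The enumerative method adds a vector $z$ with $\sum_jz_j=0$, together with bounds and bound-factor constraints. With equal tolerances, as in the experiments of [7], its stopping test is a bound on
$$\theta=\max\{\|z-x\circ w\|_\infty,\ \|y-\lambda x\|_\infty,\ \|v-\lambda y\|_\infty\},$$
where $\circ$ is the componentwise product.

The semi-smooth Newton method works with unconstrained vectors $x,y,w,\zeta$ and the residual
$$\Psi=\big(\varphi(x,\zeta),\ \varphi(y,w),\ (\lambda A+B)y+Cx-w,\ \lambda x-y-\zeta,\ x_0+y_0-1\big).$$
Its test bounds the first four blocks. The last block is affine and vanishes after every Newton step.

**Theorem 5.1.** *Let $K$ be a single cone of dimension $n\ge3$, and assume (A1) and (A2). Let $[l,u]\subset(0,\infty)$ contain the positive eigenvalues. There is $c>0$ such that, whenever $\lambda\in[l,u]$:*

*(i) $\operatorname{dist}(\lambda,\Sigma)\le c\,f^{1/(8n(n-1))}$ at all points satisfying (5.1);*

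*(ii) $\operatorname{dist}(\lambda,\Sigma)\le c\,\theta^{1/(4n(n-1))}$ at all points satisfying (5.1) and $\sum_jz_j=0$;*

*(iii) $\operatorname{dist}(\lambda,\Sigma)\le c\,\|\Psi\|^{1/(2n(n-1))}$ for all $x,y,w,\zeta$.*

*For the instance of Theorem 4.2, none of these exponents can be increased.*

*Proof.* Since $\operatorname{dist}(\lambda,\Sigma)$ is bounded on $[l,u]$, it suffices to consider small residuals.

For (i) and (ii), let $\delta=\|y-\lambda x\|+\|v-\lambda y\|$. By (5.1), $w=M(\lambda)x+O(\delta)$ and $(1+\lambda)x_0=1+O(\delta)$. Lemma 2.1 gives
$$\eta(\lambda)\lesssim\delta+(x^\top w)^{1/2}.$$
Now $\delta\lesssim f^{1/2}$ and $x^\top w\le f^{1/2}$. Likewise, $\delta\lesssim\theta$ and $x^\top w\le n\theta$. Both statements follow from Theorem 3.4.

For (iii), let $\epsilon=\|\Psi\|$. By Lemma 2.1, there are complementary pairs $(x',\zeta')$ and $(y',w')$ within $O(\epsilon)$ of $(x,\zeta)$ and $(y,w)$. Since $y'=\lambda x'-\zeta'+O(\epsilon)$,
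$$0\le\zeta'^\top y'=-\|\zeta'\|^2+O(\epsilon)\|\zeta'\|.$$
Thus $\zeta'=O(\epsilon)$ and $y'=\lambda x+O(\epsilon)$. It follows that $\|y'\|$ is bounded away from zero and $M(\lambda)y'-\lambda w'=O(\epsilon)$. Hence $\eta(\lambda)\lesssim\epsilon$, and Theorem 3.4 applies.

To prove optimality, return to (4.5) and let $\rho$ vary. Denote the vector in (4.6) by $d$, and put
$$H(t,s,\rho)=2\mu\,x^\top Jd+Q(d),\qquad\text{so that}\qquad Q(N(t)x)=\mu^2G+H.$$
At the origin, $\partial H/\partial s=0$ because $n\ge3$, while $\partial H/\partial\rho=2\beta p(0)\ne0$. The Jacobian of $(G,H)$ with respect to $(s,\rho)$ is therefore nonsingular.

Since $G(t,0,0)=O(t^{2n})$ and $H(t,0,0)=0$, the system $G=H=0$ has a solution with $s,\rho=O(t^{2n})$. Moreover,
$$H=\rho(2\mu x_0+\rho)+O(|s|^{n-1}),$$
so $\rho=O(|s|^{n-1})$ and $d=O(|t|^\kappa)$.

Put $\lambda=1+t$ and $w=M(\lambda)x$. Then $Q(x)=Q(w)=0$ and $x_0,w_0>0$, so $x,w\in K$. Furthermore,
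$$x^\top w=x^\top Jd=-\frac{Q(d)}{2\mu}=O(|t|^{2\kappa}).$$
Rescale $(x,w)$ so that $x_0=1/(1+\lambda)$, and set
$$y=\lambda x,\qquad v=\lambda^2x,\qquad z=x\circ w-(x^\top w)e,\qquad \zeta=0.$$
Then (5.1) holds and $\sum_jz_j=0$. Using Lemma 2.1 for the last estimate, we obtain
$$f=O(|t|^{4\kappa}),\qquad \theta=O(|t|^{2\kappa}),\qquad \|\Psi\|=O(|t|^{\kappa}),$$
whereas $\operatorname{dist}(\lambda,\Sigma)=|t|$.

Finally, $\omega+a$ changes sign on $(-1,-1/2)$ for large $\beta$. Thus $l<1/2$ and $u\ge1$, and $\lambda\in[l,u]$ for small $t<0$. □

**Remark 5.2.** For small $t<0$, these points also satisfy the bounds and bound-factor products [7, (4.13)–(4.15)] at the root node. Every linearized product is exact except $z_0$. The error in $z_0$ tends to zero, while $x_0$ and $w_0$ stay away from their bounds. Theorem 5.1 describes what the stopping tests certify. It does not assert that a particular run of an algorithm visits these points.

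## 6 Products of Second-Order Cones

The experiments in [7] show little dependence on the number of cones. The worst-case exponent does depend on it. We pass the residual (4.6) through a chain of further Jordan blocks, in the spirit of Sturm's repeated squaring example [13].

**Theorem 6.1.** *Let $K=K_1\times\dots\times K_r$, with $n_i\ge3$ for all $i$. There is an instance satisfying (A1) and (A2) for which (1.2) fails near $\lambda=1$ whenever*
$$\alpha>\Big(2n_1\prod_{i=1}^r(n_i-1)\Big)^{-1}.$$

*Proof.* Let $N^1(t)$ be the matrix in (4.3) for dimension $n_1$, with its associated $p$, $\tau$, $\omega$ and $\xi_\nu$. Write $x^i=(x^i_0,\dots,x^i_{n_i-1})$ and set $x^{r+1}_2=0$. Define $N(t)$ by
$$\begin{aligned}
(Nx)^1&=N^1x^1+\tau x^2_2\,(0,\xi_\nu),\\
(Nx)^i&=\omega x^i+\big(ax^i_0-x^1_0,\ \tau x^i_2,\dots,\tau x^i_{n_i-1},\ \tau x^{i+1}_2\big),\qquad 2\le i\le r.
\end{aligned}$$
Let $M(\lambda)=JN(\lambda-1)$, where $J$ is now block diagonal, with one block $\operatorname{diag}(1,-1,\dots,-1)$ per cone.

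The matrix $A$ is block diagonal and its new blocks equal $I/2$, so (A1) holds. For large $\beta$, we have $\sum_i(Cx)^i_0<0$ on $K\setminus\{0\}$, so (A2) holds.

We first show that $1+t\notin\Sigma$ for $0<|t|<1/2$. Suppose that $x$ solves (1.1) for such a $t$. By (2.2), each nonzero block satisfies $(Nx)^i=\mu_ix^i$, with $\mu_i\ge0$ and $\mu_iQ(x^i)=0$.

If $i\ge2$ and $x^{i+1}_2=0$, then $\bar x^i$ is zero or an eigenvector of the nilpotent shift, so $x^i_2=0$. By downward induction, all these coupling coordinates vanish. The spectrum computed in Theorem 4.2 then forces $x^1=0$.

If some $x^i$ with $i\ge2$ were nonzero, its first row would give $\mu_i=\omega+a>0$, and hence $\bar x^i\ne0$. Its other rows would then give $\mu_i=\omega$, which is impossible. So $x=0$, a contradiction. Therefore $\operatorname{dist}(1+t,\Sigma)\ge|t|$ for $|t|\le1/4$.

Now take $x^1$ and $s_1=O(t^{2n_1})$ from the proof of Theorem 4.2, and put $\sigma_1=1$. For $i=2,\dots,r$ in turn, let
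$$\bar x^i=\sigma_i(1,s_i,\dots,s_i^{n_i-2}),\qquad x^i_0=\|\bar x^i\|,$$
where $(\sigma_i,s_i)$ solves
$$\sigma_is_i=\sigma_{i-1}s_{i-1}^{\,n_{i-1}-1},\qquad (a-\tau s_i)\,x^i_0=x^1_0 .$$
At $t=0$, this system has the solution $(p(0),0)$ and a nonsingular Jacobian there. It thus has a nearby solution for small $t$, with $s_i=O(|s_{i-1}|^{n_{i-1}-1})$.

Every $x^i$ lies on the boundary of $K_i$. With $\mu_i=\omega+\tau s_i>0$, we have $(Nx)^i=\mu_ix^i$ for $i<r$. In the last block, the error is $O(|s_r|^{n_r-1})$. Hence
$$\eta(1+t)=O\big(|t|^{\,2n_1\prod_i(n_i-1)}\big),$$
and the theorem follows. □

For $r$ cones of dimension three, no exponent larger than $1/(6\cdot2^r)$ is therefore valid for all instances satisfying (A1) and (A2).

## 7 Conclusions

For a single second-order cone of dimension $n\ge3$, under (A1) and (A2), the optimal Hölder exponent relating backward error to distance from the spectrum is $1/(2n(n-1))$. This determines how far the convergence statement of [7] can be made quantitative in terms of its residuals. A tolerance $\epsilon$ in the enumerative test guarantees an eigenvalue error of order $\epsilon^{1/(4n(n-1))}$, and no larger exponent is valid in general.

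For several cones of dimension at least three, the worst-case exponent decreases at least exponentially in their number. Its exact value in that case, and the optimal exponent for the linear problem, are not settled here.
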